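# A SHORT PROOF OF THE STABILITY THEOREM FOR MAX-TYPE INEQUALITY SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** López and Vera de Serio characterized the consistent systems $\{\max_i a_{ti}x_i\ge b_t,\ t\in T\}$, with non-negative coefficients and unknowns $x\in\mathbb R^n_+$, that remain consistent under uniformly small perturbations within this class. We give a short, self-contained proof of their theorem. A one-line inequality shows how far a point must be moved along $(1,\dots,1)$ to guarantee that it becomes a solution. The resulting estimate yields the equivalence of their six stability conditions, for an arbitrary index set and possibly unbounded coefficients. It also yields their two error bound theorems and their results on metric regularity, under the original hypotheses and with no loss in the constants.

**Key words:** *max-type functions, semi-infinite systems, stability, strong Slater condition, error bounds, metric regularity*

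**Mathematics Subject Classification:** *90C34, 90C31, 52A01*

## 1 Introduction

In abstract convexity, as developed in Rubinov's book [6], linear functions give way to other families of elementary functions. One of the families used in *monotonic analysis* consists of the *max-type functions*

$$\langle a,x\rangle:=\max_{i\in I}a_ix_i,\qquad a,x\in\mathbb R^n_+,\quad I:=\{1,\dots,n\}.$$

Fix a non-empty set $T$, and let $\Theta$ be the space of all systems

$$\sigma=\{\langle a_t,x\rangle\ge b_t,\ t\in T\},\qquad a_t\in\mathbb R^n_+,\quad b_t\in\mathbb R_+.$$

We write $\mathcal F(\sigma)\subset\mathbb R^n_+$ for the solution set of $\sigma$, and $\Theta_c$ for the set of *consistent* systems, those with $\mathcal F(\sigma)\neq\emptyset$. The size of a perturbation $\sigma_1=\{\langle a^1_t,x\rangle\ge b^1_t,\ t\in T\}\in\Theta$ of $\sigma$ is measured by

$$d(\sigma_1,\sigma):=\sup_{t\in T}\max\{\|a^1_t-a_t\|,\ |b^1_t-b_t|\}\in[0,+\infty],$$

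where $\|\cdot\|$ is the maximum norm. A system is *stable* if it lies in $\operatorname{int}\Theta_c$.

Stability was studied for ordinary linear systems in [2] and for min-type systems in [4]. The max-type case is due to López and Vera de Serio [5]. Their main result, given in Propositions 4.3, 4.6, 4.13, 4.14 and 4.16 of [5] and restated as Theorem 4.3 below, is that for a consistent system stability is equivalent to each of five other conditions. Its quantitative companions are the error bounds in Theorems 5.3 and 5.9 of [5].

The proofs in [5], which are the only earlier ones we know, follow three separate routes. The equivalence uses a Gale-type alternative, a construction of inconsistent perturbations, and a concavity argument that produces strong Slater points near a given solution. The first error bound is split into three cases, the main one using the continuity of a convex function and the intermediate value theorem. The second passes through a linear regularity formula. We replace these arguments by one observation: if $\langle a,y\rangle=a_jy_j$, then adding $s\ge0$ to every coordinate of $y$ raises $\langle a,y\rangle$ by at least $a_js$. The two error bounds correspond to two lower bounds for $a_j$. The first of them, applied to the *perturbed* system, gives the only substantial implication in the equivalence.

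Several ingredients have earlier sources. The direction $(1,\dots,1)$ is used for best approximation by co-normal sets by Rubinov and Singer [7], and it appears in [5, Proposition 5.6]. Obtaining an error bound from a direction that improves all the constraints is a known device for linear and convex systems; see Hu and Wang [3] and Deng [1]. The observation above is the usual subgradient inequality for a maximum of linear functions. We also keep some short steps of [5], and identify them where they occur. What we add is the use of the active coefficient $a_j$ to obtain a single estimate, valid without assuming consistency, from which all these theorems follow.

The paper is arranged as follows. Section 2 fixes the notation and proves the only lemma. Section 3 turns it into an explicit solution and an estimate. Section 4 proves the stability theorem, and Section 5 treats error bounds and metric regularity. No result from the references is used in the proofs.

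## 2 Notation and a Preliminary Result

For $x,y\in\mathbb R^n_+$ and $\sigma\in\Theta$ we use the following notation:

- $x\ge y$ and $x>y$ mean that the inequality holds in every coordinate;
- $\mathbf 0:=(0,\dots,0)$ and $\mathbf 1:=(1,\dots,1)$;
- $u^+:=\max\{u,0\}$ for $u\in\mathbb R$;
- $d(y,X):=\inf_{x\in X}\|x-y\|$, so that $d(y,\emptyset)=+\infty$;
- $\rho(y):=\min_iy_i/\max_iy_i$ for $y\ne\mathbf 0$, and $\rho(\mathbf 0):=1$;
- $\delta(\sigma):=\inf_{t\in T}\|a_t\|$;
- $r(\sigma,y):=\sup_{t\in T}(b_t-\langle a_t,y\rangle)^+\in[0,+\infty]$ is the *residual* of $\sigma$ at $y$.

Given $a,y\in\mathbb R^n_+$, call $j\in I$ *active* if $a_jy_j=\langle a,y\rangle$, and put

$$\alpha(a,y):=\max\{a_j : j\text{ is active}\}.$$

**Lemma 2.1.** *For all $a,y\in\mathbb R^n_+$ and $s\ge0$,*

$$\langle a,y+s\mathbf 1\rangle\ge\langle a,y\rangle+s\,\alpha(a,y).\tag{2.1}$$

*Moreover, $\alpha(a,y)\ge\rho(y)\|a\|$, and $\alpha(a,y)>0$ if $a\ne\mathbf 0$.*

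*Proof.* Take an active $j$ with $a_j=\alpha(a,y)$. Then $\langle a,y+s\mathbf 1\rangle\ge a_j(y_j+s)$, which is (2.1).

If $\langle a,y\rangle=0$, every index is active, so $a_j=\|a\|$ and the other two claims are clear. Otherwise $a_j>0$, $y\neq\mathbf 0$, and

$$a_j\|y\|\ge a_jy_j=\langle a,y\rangle\ge\|a\|\min_iy_i.\qquad\square$$

## 3 A Solvability Result for Max-type Systems

The system in the next proposition is not assumed to be consistent. When the residual is finite, the proof exhibits a solution.

**Proposition 3.1.** *Let $\sigma\in\Theta$, $y\in\mathbb R^n_+$ and $c>0$. If $\alpha(a_t,y)\ge c$ for every $t$ such that $\langle a_t,y\rangle<b_t$, then*

$$d(y,\mathcal F(\sigma))\le\frac{r(\sigma,y)}{c}.\tag{3.1}$$

*In particular, if $\delta(\sigma)>0$ and $\rho(y)>0$, then*

$$d(y,\mathcal F(\sigma))\le\frac{r(\sigma,y)}{\delta(\sigma)\rho(y)}.\tag{3.2}$$

*Proof.* We may suppose that $r:=r(\sigma,y)$ is finite. Put $x:=y+(r/c)\mathbf 1$. Since $x\ge y$, the inequalities that hold at $y$ also hold at $x$. For the others, (2.1) gives

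$$\langle a_t,x\rangle\ge\langle a_t,y\rangle+r\ge b_t.$$

Thus $x\in\mathcal F(\sigma)$, and $\|x-y\|=r/c$. For (3.2), Lemma 2.1 allows the choice $c=\delta(\sigma)\rho(y)$. $\square$

## 4 Stability of a Semi-infinite Max-type System

We first recall the conditions compared in [5]. Give $\mathbb R^T_+$ the extended distance $\sup_t|f_t-g_t|$, and associate with the left-hand side of $\sigma$ the mapping $\mathcal M:\mathbb R^n_+\rightrightarrows\mathbb R^T_+$ defined by

$$\mathcal M(x):=\{f\in\mathbb R^T_+:\ f_t\le\langle a_t,x\rangle\text{ for all }t\in T\}.$$

Its range $\mathcal M(\mathbb R^n_+)$ consists of the right-hand sides that make the system consistent.

**Definition 4.1.** The system $\sigma$ satisfies the *strong Slater condition* if, for some $x^0\in\mathbb R^n_+$ and $\eta>0$, we have $\langle a_t,x^0\rangle\ge b_t+\eta$ for all $t\in T$. It satisfies the *Robinson-Ursescu condition* if $b=(b_t)_{t\in T}$ is an interior point of $\mathcal M(\mathbb R^n_+)$ in $\mathbb R^T_+$.

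**Definition 4.2.** Let $\sigma\in\Theta_c$. The mapping $\mathcal F$ is *lower semicontinuous* at $\sigma$, in the Berge sense, if every relatively open $W\subset\mathbb R^n_+$ that meets $\mathcal F(\sigma)$ also meets $\mathcal F(\sigma_1)$ for all $\sigma_1$ near $\sigma$. It is *continuous in the Bouligand sense* at $\sigma$ if both of the following sets equal $\mathcal F(\sigma)$:

- the *inner limit*, formed by the points $x$ such that $d(x,\mathcal F(\sigma_k))\to0$ for every sequence $\sigma_k\to\sigma$;
- the *outer limit*, formed by the limits of sequences $x^k\in\mathcal F(\sigma_k)$ with $\sigma_k\to\sigma$.

**Theorem 4.3** (López and Vera de Serio [5])**.** *For $\sigma\in\Theta_c$ the following statements are equivalent:*

(i) *$\mathbf 0\notin\operatorname{cl}\{a_t,\ t\in T\}$, that is, $\delta(\sigma)>0$;*

(ii) *$\mathcal F$ is lower semicontinuous at $\sigma$;*

(iii) *$\sigma\in\operatorname{int}\Theta_c$;*

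(iv) *$\sigma$ satisfies the Robinson-Ursescu condition;*

(v) *$\sigma$ satisfies the strong Slater condition;*

(vi) *$\mathcal F$ is continuous in the Bouligand sense at $\sigma$.*

*Proof.* (i) $\Rightarrow$ (ii). Let $W$ be relatively open and $x\in W\cap\mathcal F(\sigma)$. For small $s>0$, the point $y:=x+s\mathbf 1$ lies in $W\cap\mathcal F(\sigma)$ and has $\rho(y)>0$. If $\varepsilon:=d(\sigma_1,\sigma)<\delta(\sigma)$, then $\delta(\sigma_1)\ge\delta(\sigma)-\varepsilon$ and, for every $t$,

$$b^1_t-\langle a^1_t,y\rangle\le b_t+\varepsilon-\langle a_t,y\rangle+\varepsilon\|y\|\le(1+\|y\|)\varepsilon.$$

Hence (3.2), applied to $\sigma_1$, gives

$$d(y,\mathcal F(\sigma_1))\le\frac{(1+\|y\|)\,\varepsilon}{(\delta(\sigma)-\varepsilon)\,\rho(y)}.$$

This bound tends to $0$ with $\varepsilon$, so $\mathcal F(\sigma_1)$ meets $W$ for all $\sigma_1$ near $\sigma$.

(ii) $\Rightarrow$ (iii). Take $W=\mathbb R^n_+$.

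(iii) $\Rightarrow$ (iv). Perturb only the right-hand side.

(iv) $\Rightarrow$ (v). For small $\eta>0$, the right-hand side $(b_t+\eta)_{t\in T}$ belongs to $\mathcal M(x^0)$ for some $x^0$.

(v) $\Rightarrow$ (i). We have $\|a_t\|\,\|x^0\|\ge\langle a_t,x^0\rangle\ge\eta$ for all $t$, so $x^0\ne\mathbf 0$ and $\delta(\sigma)\ge\eta/\|x^0\|$.

(ii) $\Leftrightarrow$ (vi). If $\sigma_k\to\sigma$, $x^k\in\mathcal F(\sigma_k)$ and $x^k\to x$, then passing to the limit in each inequality $\langle a^k_t,x^k\rangle\ge b^k_t$ gives $x\in\mathcal F(\sigma)$. So the outer limit, which contains the inner limit, is contained in $\mathcal F(\sigma)$. Therefore (vi) says exactly that $d(x,\mathcal F(\sigma_1))\to0$ as $\sigma_1\to\sigma$, for every $x\in\mathcal F(\sigma)$. This is (ii), since it suffices to test (ii) on balls centred at points of $\mathcal F(\sigma)$. $\square$

**Remark 4.4.** The new step is the use of (3.2) to pass directly from (i) to (ii). It closes a cycle whose other implications are immediate and are already in [5]. The choice of a positive point $y$, the estimate of its residual and the limit argument for (vi) follow [5, Propositions 4.13 and 4.14].

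## 5 Error Bounds and Metric Regularity

In this section the vectors $a_t$, with coordinates $a_{ti}$, are fixed. For $b^1\in\mathbb R^T_+$ let $\sigma_1:=\{\langle a_t,x\rangle\ge b^1_t,\ t\in T\}$. Then

$$\mathcal M^{-1}(b^1)=\mathcal F(\sigma_1),\qquad d(b^1,\mathcal M(y))=r(\sigma_1,y).\tag{5.1}$$

The second equality holds because $\mathcal M(y)$ is the product of the intervals $[0,\langle a_t,y\rangle]$, and the distance from $b^1_t$ to the $t$-th interval is $(b^1_t-\langle a_t,y\rangle)^+$.

**Theorem 5.1.** *Let $b^1\in\mathbb R^T_+$ and $y\in\mathbb R^n_+$.*

(a) *If $\|a_t\|\ge\delta>0$ for all $t\in T$, and $y>\mathbf 0$ or $y=\mathbf 0$, then*

$$d(y,\mathcal M^{-1}(b^1))\le\frac1{\delta\rho(y)}\,d(b^1,\mathcal M(y)).$$

(b) *Suppose that every non-zero $a_{ti}$ is at least $\gamma>0$. If no $a_t$ equals $\mathbf 0$, or if $\mathcal M^{-1}(b^1)\ne\emptyset$, then*

$$d(y,\mathcal M^{-1}(b^1))\le\frac1\gamma\,d(b^1,\mathcal M(y)).$$

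*Proof.* By (5.1), part (a) is (3.2) for $\sigma_1$. In (b), either alternative ensures that $a_t\ne\mathbf 0$ whenever $\langle a_t,y\rangle<b^1_t$. For such $t$, Lemma 2.1 shows that $\alpha(a_t,y)$ is a non-zero coordinate of $a_t$. So (3.1) applies to $\sigma_1$ with $c=\gamma$. $\square$

**Remark 5.2.** Part (a) contains both assertions of [5, Theorem 5.3]: the constant $1/(\delta\gamma)$ on the cone $\min_iy_i/\max_iy_i>\gamma>0$, and the constant $1/\delta$ at $y=\mathbf 0$. The first alternative of (b) gives [5, Theorem 5.9], because no $a_t$ vanishes in a stable system. The second gives [5, Proposition 5.8].

**Definition 5.3.** Let $z\in\mathcal F(\sigma)$. The mapping $\mathcal M$ is *metrically regular at $z$ for $b$* if, for some $k,\varepsilon>0$, the inequality

$$d(y,\mathcal M^{-1}(b^1))\le k\,d(b^1,\mathcal M(y))\tag{5.2}$$

holds for all $y\in\mathbb R^n_+$ and $b^1\in\mathbb R^T_+$ with $\|y-z\|<\varepsilon$ and $\sup_t|b^1_t-b_t|<\varepsilon$.

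The next corollary recovers Proposition 5.2 and Corollaries 5.5 and 5.10 of [5].

**Corollary 5.4.** *For $\sigma\in\Theta_c$, conditions* (i)–(vi) *are equivalent to each of the following:*

(vii) *$\mathcal M$ is metrically regular for $b$ at every $z\in\mathcal F(\sigma)$ with $z>\mathbf 0$;*

(viii) *$\mathcal M$ is metrically regular for $b$ at some $z\in\mathcal F(\sigma)$.*

*If the non-zero $a_{ti}$ are bounded away from $0$, in particular if $T$ is finite, these conditions are also equivalent to metric regularity for $b$ at every $z\in\mathcal F(\sigma)$.*

*Proof.* (i) $\Rightarrow$ (vii). Near $z>\mathbf 0$ we have $y>\mathbf 0$ and $\rho(y)\ge\rho(z)/2$, so Theorem 5.1(a) applies.

(vii) $\Rightarrow$ (viii). If $x$ is a solution, then $x+\mathbf 1$ is a positive solution.

(viii) $\Rightarrow$ (v). Take $y=z$ and $b^1_t=b_t+\varepsilon/2$ in (5.2). Since $b\in\mathcal M(z)$, the right-hand side is at most $k\varepsilon/2$. Hence $\mathcal M^{-1}(b^1)\ne\emptyset$, which gives (v).

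Under the additional hypothesis, (i) and Theorem 5.1(b) give metric regularity at every solution, and this in turn implies (viii). $\square$

Without the additional hypothesis, the restriction $z>\mathbf 0$ in (vii) cannot be removed. This can be seen on a system used in [5, Example 4.9] for a different purpose.

**Example 5.5.** In $\mathbb R^2_+$, let

$$\sigma=\{\max\{tx_1,(1-t)x_2\}\ge t,\ t\in[0,1]\}.$$

The point $z=(1,0)$ is a solution and $\delta(\sigma)=1/2$, so $\sigma$ is stable. For $0<h<1$ put $b^1_t:=t+h^2$. Then $d(b^1,\mathcal M(z))=h^2$. The perturbed inequality with index $t=h$ forces $x_1\ge1+h$ or $x_2>h$, and so $d(z,\mathcal M^{-1}(b^1))\ge h$. Letting $h\to0$ shows that $\mathcal M$ is not metrically regular at $z$ for $b$.
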